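\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hF}{\widehat{\mathcal F}}
\newcommand{\F}{\mathbb F}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Non-Linear Secret Sharing Beats the Linear Optimum\\ on Six Ports of $AG(3,2)'$, $F_8$ and $Q_8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives secret sharing schemes for the ports of the matroids $AG(3,2)'$, $F_8$ and $Q_8$. These seven access structures on seven participants are test cases for lower bounds from non-Shannon-type inequalities.

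For six of them we show that the optimal information ratio of linear schemes is exactly $4/3$, and that perfect non-linear schemes do strictly better. For four of the six we reach a ratio below $1.3145$. Hence no information inequality, and no use of the copy lemma or of symmetries, can prove that linear schemes are optimal for any of the six. For the seventh structure we prove that the known bound $4/3$ for linear schemes is not tight: over every field they need ratio at least $27/20$. The non-linear schemes all come from one distribution, in which a coalition learns a quadratic polynomial but not the order of its roots. The exact ratios of unrestricted schemes remain open.
\end{abstract}

\section{INTRODUCTION}

Our aim is to decide whether linear schemes are optimal for a standard family of small access structures, by studying that family from the side of constructions. No proof below uses a computer.

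In a secret sharing scheme a dealer gives a share to each participant. Accepted coalitions can compute the secret from their shares, and the shares of a forbidden coalition are independent of it. The cost of a scheme is the size of its largest share divided by the size of the secret. For an access structure $\Gamma$, we write $\sigma(\Gamma)$ for the infimum of this cost over all schemes and $\lambda(\Gamma)$ for the infimum over linear schemes.

Shannon-type inequalities give only the trivial bound $\sigma\ge1$ for a port of a matroid. The ports of the smallest non-representable matroids have therefore become benchmarks for stronger methods. Farr\`as, Kaced, Mart\'in and Padr\'o \cite{FKMP} studied the seven ports $\cA,\cA^*,\cF,\cF^*,\hF,\cQ,\cQ^*$ of $AG(3,2)'$, $F_8$ and $Q_8$. They bounded $\sigma$ from below with the Ahlswede--K\"orner lemma. They also obtained $\lambda\ge4/3$ from common information, with equality for the ports of $Q_8$; see \cite{BBFP} for other matroids on eight points. G\"urp\i nar \cite{Gur} raised all seven bounds on $\sigma$ by combining the copy lemma with symmetry constraints, and named the exact values as the eventual goal.

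This leaves two questions. Is $4/3$ the linear optimum for the other five structures? Could more copy steps raise the bounds on $\sigma$ to the linear optimum? We answer the first question for all five structures in Theorem~\ref{thm:linear}. We answer the second, negatively, for six of the seven in Theorem~\ref{thm:main}. Table~\ref{tab:results} shows the resulting bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Structure & lower bound on $\sigma$ in \cite{Gur} & $\sigma$ (Theorem~\ref{thm:main}) & $\lambda$ (Theorem~\ref{thm:linear})\\ \hline
$\cA$ & $57/50$ & $<4/3$ & $4/3$\\
$\cA^*$ & $52/45$ & $<4/3$ & $4/3$\\
$\cF$ & $17/15$ & $<1.3145$ & $4/3$\\
$\cF^*$ & $8/7$ & $<1.3145$ & $4/3$\\
$\cQ$ & $17/15$ & $<1.3145$ & $4/3$ (known, \cite{FKMP})\\
$\cQ^*$ & $8/7$ & $<1.3145$ & $4/3$ (known, \cite{FKMP})\\
$\hF$ & $23/20$ & no claim & $\ge27/20$\\ \hline
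\end{tabular}
\caption{Bounds for the seven ports.}\label{tab:results}
\end{table}

Non-linear schemes are known to win on other access structures. The closest result is by Khazaei \cite{Kha}, who showed that five participants suffice under statistical security. Our schemes are perfect. The particular difficulty here is that each of our matroids violates several instances of Ingleton's inequality, with the eight points paired in different ways. A gain for one pairing can be cancelled by the losses for the others, so a scheme has to handle all the pairings together.

We use three ideas from earlier work. Combining linear schemes that fail on different coalitions is the decomposition method of \cite{DKST}, as applied in \cite{FKMP}. Our basic distribution is a variant of the line and parabola example of Kaced and Romashchenko \cite{KR}, arranged so that it satisfies ten relations on eight points. Finally, we first build \emph{partial} schemes in the sense of Jafari and Khazaei \cite{JK}, who converted them into statistically secure ones. The passage from almost entropic vectors to perfect schemes is due to Kapre \cite{Kap} for spanning sets of matroids and, as reported there, to Peng \cite{Peng} in general. We prove the version we need in the appendix.

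Section~\ref{s:prelim} contains the preliminaries, and Section~\ref{s:sym} explains how symmetries are used. Section~\ref{s:ss} describes the access structures and proves the results.

\section{Preliminaries}\label{s:prelim}

\subsection{Entropy Region}

Let $E=\{0,1,\dots,n\}$ and $P=E\setminus\{0\}$. We write sets as strings, so $145$ means $\{1,4,5\}$. Logarithms are in base $2$. For a function $h$ on the subsets of $E$, put
\[
h(A|B)=h(A\cup B)-h(B),\qquad h(A:B)=h(A)-h(A|B).
\]
We say that $B$ \emph{determines} $A$ if $h(A|B)=0$.

\begin{definition}[Almost Entropic and Linear Vectors]
The \emph{entropy vector} of finitely valued random variables $(S_i)_{i\in E}$ is $h(A)=H((S_i)_{i\in A})$. A limit of entropy vectors is \emph{almost entropic}. A vector is \emph{linear} if $h(A)=\dim V_A$, where $V_A=\sum_{i\in A}V_i$ for subspaces $V_i$ of a finite vector space.
\end{definition}

The almost entropic vectors form a convex cone \cite{ZY}, which contains the linear vectors. We need two more closure properties.

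\begin{fact}[Contraction and principal extension, \cite{MC}]\label{f:ext}
Let $h$ be almost entropic.
\begin{enumerate}
\item For every $B$, the vector $A\mapsto h(A|B)$ is almost entropic.
\item Let $J\subseteq E$ and $0\le r\le\min_{i\in J}h(i)$. Then $h$ has an almost entropic extension by new elements $\hat\imath$, $i\in J$, such that for all $A\subseteq E$ and $I\subseteq J$,
\begin{equation}\label{eq:ext}
h(A\cup\hat I)=\min_{I'\subseteq I}\bigl(h(A\cup I')+r\,|I\setminus I'|\bigr).
\end{equation}
\end{enumerate}
\end{fact}

Formula \eqref{eq:ext} is the result of one principal extension for each $i\in J$. The element $\hat\imath$ is determined by $i$, and we call it a \emph{hash of $i$ of size $r$}. If $h$ is linear and $r$ is an integer, both operations preserve linearity. For the first we take a quotient. For the second we take generic $r$-dimensional subspaces of the $V_i$ over a large extension field.

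The \emph{dual} of a linear vector $h$ is $h^*(A)=h(E\setminus A)+\sum_{i\in A}h(i)-h(E)$. It is linear too, being given by the dual code. Suppose that each element of $E$ is determined by the others. Then the formula gives $h^*(i)=h(i)$ and, for $A\subseteq P$,
\begin{equation}\label{eq:dual}
h^*(0:A)=h(0|P\setminus A),\qquad \sum_{i\in A}h^*(i)-h^*(A|0)=h(E|P\setminus A).
\end{equation}

\subsection{Preliminaries of Secret Sharing}

An \emph{access structure} $\Gamma$ is an upward closed family of subsets of $P$ that contains $P$ but not $\varnothing$. Its members are \emph{accepted}, and the other coalitions are \emph{forbidden}.

\begin{definition}[Secret Sharing Scheme]
A (perfect) \emph{scheme} for $\Gamma$ is a tuple $(S_i)_{i\in E}$ with $H(S_0)>0$ in which accepted coalitions determine $S_0$ and forbidden coalitions are independent of $S_0$. Its \emph{information ratio} is $\max_{i\in P}H(S_i)/H(S_0)$. It is \emph{linear} if the $S_i$ are linear functions of a uniform vector over a finite field. The field and the dimension of the secret are arbitrary.
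\end{definition}

A linear scheme is thus a family of subspaces with $V_0\subseteq V_Q$ for accepted $Q$ and $V_0\cap V_U=0$ for forbidden $U$. The \emph{dual} structure $\Gamma^*$ accepts the complements of the coalitions that $\Gamma$ forbids. It is known that $\lambda(\Gamma^*)=\lambda(\Gamma)$ \cite{JM}.

\begin{definition}[Gap]
The \emph{gap} of a vector $h$ for $\Gamma$ is
\[
\gap(h)=\min_{U\text{ forbidden}}h(0|U)-\max_{Q\text{ accepted}}h(0|Q).
\]
\end{definition}

\begin{proposition}\label{p:convert}
If $h$ is almost entropic and $\gap(h)>0$, then
\[
\sigma(\Gamma)\le\max_{i\in P}h(i)/\gap(h).
\]
If moreover $h$ is linear and every accepted coalition determines $0$, the same bound holds for $\lambda(\Gamma)$.
\end{proposition}

For the second statement, replace $V_0$ by a generic subspace of dimension $\gap(h)$ over an extension field. The first statement is proved in the appendix.

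\section{Symmetries}\label{s:sym}

A group of permutations of $P$ acts on vectors, fixing the element $0$. By convexity, the average of an almost entropic vector over the group is almost entropic. The average of a linear vector is a multiple of a linear vector. In \cite{Gur} this averaging strengthens lower bounds. We use it to evaluate \eqref{eq:ext}.

\begin{lemma}\label{l:sym}
In Fact~\ref{f:ext}, let $h$ be invariant under a group, and let $A$ and $I$ be disjoint. Suppose that every permutation of $I$ is induced by a group element that preserves $A$. Then
\[
h(A\cup\hat I)=\min\{h(A)+r|I|,\ h(A\cup I)\}.
\]
\end{lemma}

\begin{proof}
The value $h(A\cup I')$ depends only on $|I'|$, and by submodularity it is concave in $|I'|$. So the minimum in \eqref{eq:ext} is attained at $I'=\varnothing$ or at $I'=I$.
\end{proof}

\section{Secret Sharing}\label{s:ss}

\subsection{Access Structures From Matroids}

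From now on $n=7$, and we identify $E$ with $\F_2^3$ by binary expansion. The fourteen \emph{planes} are
\[
0123,\ 0145,\ 0167,\ 0246,\ 0257,\ 0347,\ 0356
\]
and their complements. Each of our matroids is obtained from $AG(3,2)$ by \emph{relaxing} some planes, that is, by declaring them to be bases. Its port at $0$ is described as follows.
\begin{itemize}
\item A triple is accepted if and only if it forms an unrelaxed plane with $0$. We then call it a \emph{line}.
\item A set of four participants is forbidden if and only if it is an unrelaxed plane.
\item Smaller coalitions are forbidden, and larger ones are accepted.
\end{itemize}
The relaxed planes for the seven structures of \cite{FKMP,Gur} are
\[
\begin{array}{llll}
\cA: 1247; & \cF: 1247,1256; & \cQ: 0356,1247,1256; & \hF: 0356,1256;\\[2pt]
\cA^*: 0356; & \cF^*: 0347,0356; & \cQ^*: 0347,0356,1247. &
\end{array}
\]
The stars denote duals. The maximal forbidden coalitions are the unrelaxed planes that avoid $0$ and the triples of participants that lie in a relaxed plane.

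\subsection{Results}

\begin{theorem}\label{thm:linear}
We have $\lambda(\Gamma)=4/3$ for $\Gamma\in\{\cA,\cA^*,\cF,\cF^*,\cQ,\cQ^*\}$, and $\lambda(\hF)\ge27/20$.
\end{theorem}

\begin{theorem}\label{thm:main}
We have $\sigma(\Gamma)<\lambda(\Gamma)$ for $\Gamma\in\{\cA,\cA^*,\cF,\cF^*,\cQ,\cQ^*\}$. For $\Gamma\in\{\cF,\cF^*,\cQ,\cQ^*\}$,
\[
\sigma(\Gamma)\le\frac{5+3\log15}{1+3\log15}=1.3144\ldots
\]
\end{theorem}

The lower bounds are proved in Section~\ref{s:lower}. Section~\ref{s:roots} introduces the non-linear distribution. Sections~\ref{s:FQ} and~\ref{s:A} give the linear and the non-linear upper bounds.

\subsection{Lower Bounds For Linear Schemes}\label{s:lower}

Fix a linear scheme for $\cA^*$, $\cF^*$ or $\hF$. We measure dimensions in units of $\dim V_0$ and assume $h(i)\le1+\varepsilon$ for all participants. For each line $\ell$ choose linear maps $a_{\ell,i}:V_0\to V_i$ with
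\begin{equation}\label{eq:rec}
\sum_{i\in\ell}a_{\ell,i}z=z\qquad(z\in V_0).
\end{equation}
Suppose that two lines $\ell,\ell'$ meet in $i$ and that their symmetric difference $\ell\triangle\ell'$ is forbidden. Then
\begin{equation}\label{eq:agree}
a_{\ell,i}z=a_{\ell',i}z'\ \Longrightarrow\ z=z',
\end{equation}
because $z-z'$ lies in $V_{\ell\triangle\ell'}$. The pairs $(z,z')$ that satisfy the left side form a space of dimension at least $1-\varepsilon$. Hence $a_{\ell,i}-a_{\ell',i}$ has rank at most $\varepsilon$. In particular $K_5=\ker(a_{145,5}-a_{257,5})$ has dimension $k_5\ge1-\varepsilon$.

\begin{lemma}\label{l:vamos}
$k_5+h(5:136)+h(1:36)\le2\varepsilon$.
\end{lemma}

\begin{proof}
Let $C=V_0+V_5$. The space $Z_1=\{z-a_{145,5}z:z\in K_5\}$ has dimension $k_5$ and lies in $C\cap V_{14}\cap V_{27}$. Since $1356$ is accepted, $Z_2=C\cap V_{136}$ has dimension $1+h(5:136)$. Both spaces lie in $C\cap V_{1346}$, which meets $V_0$ trivially and so has dimension at most $1+\varepsilon$. Thus
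\[
\dim(Z_1\cap Z_2)\ge k_5+h(5:136)-\varepsilon .
\]
This intersection lies in $V_{136}\cap V_{2367}$, and it meets $V_{36}$ trivially because $356$ is forbidden. As $2367$ is forbidden and $12367$ is accepted,
\[
1\le h(1|2367)\le h(1|36)-\dim(Z_1\cap Z_2).
\]
It remains to use $h(1|36)\le1+\varepsilon-h(1:36)$.
\end{proof}

The lemma gives $\varepsilon\ge1/3$. Its proof applies to $\cQ^*$ after the relabelling $(45)(67)$. By duality we recover the bound $\lambda\ge4/3$ of \cite{FKMP} for all seven structures.

\begin{proof}[Proof that $\lambda(\hF)\ge27/20$]
There are six lines, namely $123,145,167,246,257,347$. The symmetric difference of two of them is forbidden unless it is $1256$. The symmetry $(47)(56)$ gives a space $K_6$ of dimension $k_6\ge1-\varepsilon$ with $k_6+h(6:135)\le2\varepsilon$. Hence
\[
\nu:=\sum_{i\in1356}h(i)-h(1356)=h(3:6)+h(1:36)+h(5:136)\le4\varepsilon-k_5-k_6 .
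\]
Let $\mathcal R$ be the space of $(v_i)\in\bigoplus_{i\in P}V_i$ with $\sum v_i\in V_0$. Its projection to the coordinates $2,4,7$ has a kernel of dimension $1+\nu$, so $\dim\mathcal R\le4+3\varepsilon+\nu$.

Define $\Phi:V_0^6\to\mathcal R$ by $\Phi((z_\ell))_i=\sum_{\ell\ni i}a_{\ell,i}z_\ell$. Let $Z$ be its kernel, and let $e$ be the codimension of its image. Then
\begin{equation}\label{eq:Z}
\dim Z=6-\dim\mathcal R+e\ge2-7\varepsilon+k_5+k_6+e .
\end{equation}
Apply \eqref{eq:agree} at the participants $3$, $5$ and $6$. It shows that each element of $Z$ has the form
\[
z_{123}=-z_{347}=z_3,\qquad z_{145}=-z_{257}=z_5\in K_5,\qquad z_{167}=-z_{246}=z_6\in K_6 .
\]

For each $p\in1247$ there is a subspace $L_p\subseteq V_0$ of dimension at most $\varepsilon$ such that
\begin{equation}\label{eq:Lp}
\Phi((z_\ell))_p=0\ \Longrightarrow\ \sum_{\ell\ni p}z_\ell\in L_p .
\end{equation}
Indeed, let $\ell_0,\ell_1,\ell_2$ be the lines through $p$, with $3\in\ell_0$. Choose a projection $\pi$ onto $V_0$ that vanishes on $V_{\ell_0\triangle\ell_1}$. Then $\pi a_{\ell_0,p}$ and $\pi a_{\ell_1,p}$ are the identity, and we take for $L_p$ the image of $\pi(a_{\ell_2,p}-a_{\ell_0,p})$.

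\emph{Odd characteristic.} On $Z$, \eqref{eq:Lp} for $p=1,4$ gives $2z_5\in L_1+L_4$. If $z_5=0$, then \eqref{eq:agree} at the participants $1$ and $2$ gives $z_3+z_6=z_3-z_6=0$, so the element is zero. Hence $\dim Z\le2\varepsilon$. By \eqref{eq:Z} we have $2\varepsilon\ge4-9\varepsilon$, so $\varepsilon\ge4/11>7/20$.

\emph{Characteristic two.} Suppose that $\Phi((z_\ell))$ vanishes at $3$, $4$ and $7$. Then $z_{123}=z_{347}$, and \eqref{eq:Lp} gives $\sum_\ell z_\ell\in L_4+L_7$. On the other hand $1256$ is accepted, so the coordinate sum maps the elements of $\mathcal R$ supported on $1256$ onto $V_0$. It follows that $e\ge1-2\varepsilon$.

The map $Z\to K_5\oplus K_6$ given by $(z_5,z_6)$ is injective, because $a_{123,1}$ is injective. By \eqref{eq:Z} its image has codimension at most $9\varepsilon-3$. Consider the vectors $z\in K_5\cap K_6$ for which both $(z,0)$ and $(0,z)$ lie in this image. They form a space of dimension at least
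\[
1-2\varepsilon-2(9\varepsilon-3)=7-20\varepsilon .
\]
For such a $z$ and each $p\in1247$, \eqref{eq:agree} shows that the three vectors $a_{\ell,p}z$ coincide. Adding \eqref{eq:rec} for the lines $145$, $167$ and $347$ then gives $z\in V_{356}$, so $z=0$. Therefore $\varepsilon\ge7/20$.
\end{proof}

\subsection{A Distribution With Two Roots}\label{s:roots}

Let $q\ge8$ be a power of two. Choose distinct $s,s'\in\F_q^*$, and also $m\in\F_q^*$ and $k\in\F_q$, uniformly. Put
\begin{equation}\label{eq:roots}
c=k+ms,\qquad c'=k+ms',\qquad m'=mss',\qquad k'=k+m(s+s').
\end{equation}
The points $(s,c)$ and $(s',c')$ are then the intersections of the line $v=k+mu$ with the hyperbola $v=k'+m'/u$.

We group the eight variables into the pairs $\mathsf s=(s,s')$, $\mathsf m=(m,m')$, $\mathsf c=(c,c')$ and $\mathsf k=(k,k')$. We write $\mathsf{sm}$ for the union of $\mathsf s$ and $\mathsf m$, and so on. A \emph{transversal} contains one variable from each pair. It is \emph{even} if it contains an even number of primed variables.

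\begin{lemma}\label{l:roots}
The distribution \eqref{eq:roots} has the following properties.
\begin{enumerate}
\item In each of the eight even transversals, and in $\mathsf{sm}$ and $\mathsf{ck}$, any three variables determine the fourth.
\item Given $\mathsf{mk}$, or given $\mathsf{mc}$, exactly two equally likely outcomes remain. They differ in each of the other four variables.
\item Every other set of four variables determines all eight.
\item Given any three variables, or one of the ten sets in item~1, the remaining entropy is at least $\log(q-2)$. Equality holds for $(m',c,c')$, $(m',k,k')$ and $(m,m',k')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 follows from the identities
\[
c+k=c'+k'=ms=m'/s',\qquad c'+k=c+k'=ms'=m'/s,
\]
in which all the displayed quantities are non-zero.

Both $\mathsf{mk}$ and $\mathsf{mc}$ give $s+s'$ and $ss'$. Exchanging $s\leftrightarrow s'$ and $c\leftrightarrow c'$ preserves \eqref{eq:roots}, and so does exchanging $s\leftrightarrow s'$ and $k\leftrightarrow k'$. This proves item~2.

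For item~3, an odd transversal determines the partner of each of its members by item~1. A pair together with two variables from two other pairs determines the fourth pair, and hence an odd transversal. The remaining sets are $\mathsf{sc}$ and $\mathsf{sk}$. They give $m=(c+c')/(s+s')=(k+k')/(s+s')$, and then everything.

There are $q(q-1)^2(q-2)$ outcomes. The values $c,c',k,k'$ are pairwise distinct and the other four are non-zero. So three variables take at most $q(q-1)^2$ values, which gives the inequality in item~4. Multiplying $m$ by $a$ and $s,s'$ by $b$, where $a,b\in\F_q^*$, preserves the distribution. It multiplies $(m,m',k+k')$ by $(a,ab^2,ab)$. Hence $(m',k+k')$ and $(m,m')$ are uniform on $(\F_q^*)^2$. Equality in item~4 follows, since $c+c'=k+k'$ and $k$ is independent of $(m,s,s')$.
\end{proof}

If we assign the four pairs to $(0,3)$, $(1,2)$, $(4,7)$ and $(5,6)$ in any order, the even transversals become the planes $0145,0167,0246,0257$ and their complements. The other six planes are the unions of two pairs.

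\subsection{The Ports $\cF$, $\cF^*$, $\cQ$ And $\cQ^*$}\label{s:FQ}

\paragraph{Linear schemes.}
Let $z,e_1,e_2,e_4$ be independent uniform field elements, and let $a,b,d$ be non-zero parameters. The secret is $z$. Participants $1,2,4$ receive $e_1,e_2,e_4$, and the others receive
\begin{align*}
3&:\ e_1+ae_2+dz, & 5&:\ e_1+e_4+z,\\
6&:\ e_2+e_4+bz, & 7&:\ e_1+e_2+e_4+(1+b)z .
\end{align*}
Each coalition in the next table has, up to a scalar, exactly one combination of its shares that is free of the $e_i$. The table gives the coefficient of $z$ in it. The coalition learns $z$ if the coefficient is non-zero, and learns nothing otherwise.
\[
\begin{array}{c|c||c|c}
123 & d & 1346,\ 1357 & d-ab\\
145,\ 167 & 1 & 3456,\ 3457,\ 3467,\ 3567 & d-1-ab\\
246,\ 257 & b & 1356 & d+a-ab\\
4567 & 0 & 2356 & d-1+b\\
1247 & 1+b & 1347 & d-a-ab\\
1256 & 1-b & 2347 & d-1-b\\
2345,\ 2367 & d-1 & &
\end{array}
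\]
The triple $347$ has such a combination only if $a=1$, and $356$ only if $a=-1$. No triple inside $1247$ has one.

For $\cF^*$ we use $\F_4$ and an element $\theta\notin\F_2$. For $\cQ^*$ we use $\F_7$ and $\theta=3$. With each of the following four choices, every accepted coalition learns $z$. The forbidden coalitions that learn $z$ are listed.
\[
\begin{array}{c|cccc}
(a,b,d) & (1,1,1) & (\theta,1,1) & (\theta,1,\theta) & (\theta^{-1},\theta,1)\\ \hline
\cF^* & 347,\ 356 & 1346,\ 1357 & 2345,\ 2367 & 1247,\ 1256\\
\cQ^* & 347 & 1346,\ 1357 & 2345,\ 2367 & 1256
\end{array}
\]
No coalition occurs twice in a row. So the sum of the four linear vectors has shares of size $4$ and gap $3$. Proposition~\ref{p:convert} and duality give $\lambda\le4/3$ for $\cF,\cF^*,\cQ,\cQ^*$.

\paragraph{Non-linear schemes.}
We replace the fourth summand by the distribution \eqref{eq:roots}. For $\cF^*$ and $\cQ^*$, let $\Lambda$ be the sum of the first three linear vectors. For $\cF$ and $\cQ$, let $\Lambda$ be the dual of that sum; its values are read from \eqref{eq:dual}. Let $g$ be the entropy vector of \eqref{eq:roots}, with the pairs assigned as follows.
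\[
\begin{array}{c|cccc}
 & (0,3)&(1,2)&(4,7)&(5,6)\\ \hline
\cF^*&\mathsf s&\mathsf m&\mathsf c&\mathsf k\\
\cQ^*&\mathsf c&\mathsf k&\mathsf s&\mathsf m\\
\cF&\mathsf m&\mathsf s&\mathsf c&\mathsf k\\
\cQ&\mathsf k&\mathsf c&\mathsf m&\mathsf s
\end{array}
\]
Put $t=\log(q-2)-1\ge1$. Lemma~\ref{l:roots} gives the following values for the minimal accepted and the maximal forbidden coalitions $A$.
\[
\begin{array}{c|l|c|c}
 & A & g(0|A) & \Lambda(0|A)\\ \hline
\cF^*,\ \cQ^* & \text{accepted} & 0 & 0\\
 & 1256,\text{ and }1247\text{ for }\cF^* & 1 & 3\\
 & 356\text{ for }\cQ^* & \ge t & 3\\
 & \text{other forbidden} & \ge t+1 & \ge2\\ \hline
\cF,\ \cQ & \text{forbidden} & \ge t+1 & 3\\
 & 347,\text{ and }356\text{ for }\cF & t & 0\\
 & 1247\text{ for }\cQ & 1 & 0\\
 & \text{other accepted} & 0 & \le1
\end{array}
\]
In all four cases $g+t\Lambda$ has gap at least $1+3t$ and shares of size at most $\log q+3t$. Taking $q=32$ gives $t=\log15$, and Proposition~\ref{p:convert} gives the explicit bound in Theorem~\ref{thm:main}.

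\subsection{The Ports $\cA$ And $\cA^*$}\label{s:A}

The matroid $AG(3,2)'$ keeps thirteen planes, and the substitution above no longer suffices. We instead start from oversized shares and shrink them with hashes.

Let $X=1247$ and $Y=356$. Both structures are invariant under the $24$ linear maps of $\F_2^3$ that preserve $X$. These maps induce all permutations of $X$. The orbit of $123$ consists of the \emph{six lines} $123,145,167,246,257,347$. The orbit of $4567$ consists of their complements in $P$, which we call the \emph{six planes}.

\begin{definition}[Profile]
Put $D(A)=\sum_{i\in A}h(i)-h(A|0)$. The \emph{profile} of an invariant vector $h$, for $\cA^*$ or for $\cA$, is the following list.
\[
\begin{array}{c|cc|ccc|cc|c}
 & y&x&u_1&u_2&u_3&v_2&v_3&w\\ \hline
\cA^*&h(3)&h(1)&h(0|X)&h(0|4567)&h(0|Y)&h(E|4567)&h(E|Y)&h(E|3567)\\
\cA&h(3)&h(1)&h(0:Y)&h(0:123)&h(0:X)&D(123)&D(X)&D(124)
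\end{array}
\]
The profile of any other vector is that of its average over the group. For $\cA$ we also let $\delta$ be the average of $h(0:U)$ over the six planes $U$. For $\cA^*$ we put $\delta=0$, and we require that each of the six lines determines $0$ and that $\{0\}\cup X$ together with any two members of $Y$ determines $E$.
\end{definition}

\begin{lemma}\label{l:hash}
Let $h$ be almost entropic, with a profile for $\Gamma\in\{\cA,\cA^*\}$ as above. If $w/3\le r\le x$, then
\[
\sigma(\Gamma)\le\frac{\max\{y,\ x-r\}}{\min\{u_1,\ u_2,\ u_3,\ v_2-2r,\ v_3-4r\}-\delta},
\]
provided that the denominator is positive. If $\Gamma=\cA^*$, $h$ is linear and $r$ is rational, this also bounds $\lambda(\Gamma)$.
\end{lemma}

\begin{proof}
We may assume that $h$ is invariant. In each case we construct a vector $h'$ to which Proposition~\ref{p:convert} applies.

For $\cA^*$, take hashes $\hat X$ of size $r$ and let $h'=h(\,\cdot\,|\hat X)$. The members of $X$ now have size at most $x-r$. The six lines still determine $0$. For $Q=Y\cup\{p\}$ with $p\in X$, Lemma~\ref{l:sym} gives $h(Q\cup\hat X)=\min\{h(Q)+3r,h(E)\}=h(E)$, so $Q$ determines $0$ as well. Now let $U$ be $X$, $Y$ or one of the six planes, and let $j=|X\setminus U|$. Then $h(U\cup\hat X)\le h(U)+jr$. Lemma~\ref{l:sym}, applied to $\{0\}\cup U$, therefore gives
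\[
h'(0|U)\ge\min\{h(0|U),\ h(\{0\}\cup X|U)-jr\}.
\]
These are the terms of the denominator. In the linear case we first multiply $h$ and $r$ by a suitable integer.

For $\cA$, let $h'$ be obtained by replacing each member of $X$ by its hash of size $x-r$. For a triple $W\subset X$, Lemma~\ref{l:sym} gives $h'(W|0)=3(x-r)\ge h'(W)$, so $h'(0:W)=0$. Each of the six planes has at most $\delta$ information about $0$. If $Q$ is $Y$, $X$ or one of the six lines, then $h'(Q|0)\le h(Q|0)$, and Lemma~\ref{l:sym} gives
\[
h'(0:Q)\ge\min\{h(0:Q),\ D(Q)-|Q\cap X|\,r\}.\qedhere
\]
\end{proof}

A \emph{deal} in a vector space over $\F_2$ is a uniformly random affine map $i\mapsto\alpha_i$ from $E=\F_2^3$ to that space. Its values on a plane add up to zero. Its values on four points that do not form a plane are independent and determine the deal.

\paragraph{Linear vectors.}
We use four linear vectors for $\cA^*$. All letters denote uniform field elements, independent except for the stated relations.
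\begin{itemize}
\item $R_0$. Take a deal $\alpha$ in $\F_2$ and bits $f_4,f_7$. The secret is $\alpha_0$. Participants $4$ and $7$ get $(\alpha_4,f_4)$ and $(\alpha_7,f_7)$, and participant $5$ gets $(\alpha_5+f_4,\alpha_5+f_7)$. Every other participant $i$ gets $\alpha_i$.
\item $R_1$ and $R_2$. Over $\F_5$, take a secret $z$ and elements $e_p$, $p\in X$, with sum zero. Participants $3,5,6$ get $e_1+e_2$, $e_1+e_4$, $e_1+e_7$. In $R_1$ each $p\in X$ gets $e_p+z$. The vector $R_2$ differs only in that $7$ gets $e_7+2z$.
\item $R_3$. Over $\F_5$, take a secret $z$ and independent $e_p$. Each $p\in X$ gets $e_p$. Each $i\in Y$ gets the two values $z+e_p+e_{p'}$ for which $\{i,p,p'\}$ is a line.
\end{itemize}
They meet the requirements for $\cA^*$, and their profiles are as follows.
\[
\begin{array}{c|cc|ccc|cc|c}
 & y&x&u_1&u_2&u_3&v_2&v_3&w\\ \hline
R_0&4/3&3/2&1&1&1&4/3&2&1/2\\
R_1&1&1&0&1&1&1&1&0\\
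R_2&1&1&1&1/2&1&1/2&1&0\\
R_3&2&1&1&1&1&1&1&0
\end{array}
\]
In $R_0$ the total rank is $6$. The sets $1346$, $2367$ and $Y$ have rank $4$. The other four of the six planes have rank $5$, as do $1356$ and $2356$. In $R_1$ and $R_2$, one of the six planes learns $z$ exactly when its two members of $X$ have different coefficients of $z$. In $R_3$, adding $2$ to $z$ and $-1$ to every $e_p$ is invisible to $Y$. Adding $1$ to $z$ and $-1$ to the two $e_p$ outside one of the six planes is invisible to that plane.

Lemma~\ref{l:hash} for $R_0$ with $r=1/6$ gives $\lambda(\cA^*)\le4/3$. With duality, \emph{this completes the proof of Theorem~\ref{thm:linear}}. By \eqref{eq:dual}, the duals of $R_1,R_2,R_3$ have the same profiles for $\cA$, with $\delta=0$.

\paragraph{Non-linear vectors.}

\begin{lemma}\label{l:G}
Let $L=N^2$ with $N\to\infty$. For each of $\cA^*$ and $\cA$ there is an entropy vector $g$ whose profile satisfies, up to additive errors $o(1)$,
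\begin{gather*}
y\le\tfrac83L+\tfrac13,\qquad x=3L+\tfrac12,\qquad w\le L-\tfrac12,\qquad\delta=0,\\
u_1\ge2L+1,\quad u_2\ge2L+\tfrac56,\quad u_3\ge2L,\quad v_2\ge\tfrac83L+\tfrac16,\quad v_3\ge4L .
\end{gather*}
\end{lemma}

In both constructions we take $q=2^N$ and $N$ independent samples of \eqref{eq:roots}. Thus $s,\dots,k'$ are now vectors in $\F_q^N$, with operations taken coordinatewise, and we call them together the \emph{sample}. Since $N\log(q-2)=L-o(1)$, the sample has entropy $4L-o(1)$. We omit terms $o(1)$ below.

\begin{proof}[Proof for $\cA^*$]
Let $\varphi:\F_q^N\to\F_2$ be the sum of the traces of the coordinates. Because $k+k'=c+c'$, we can define an affine map $\beta:E\to\F_2$ by
\[
\beta_4=\varphi(k),\quad\beta_7=\varphi(k'),\quad\beta_5=\varphi(c),\quad\beta_6=\varphi(c'),
\]
with $\beta_0$ a new uniform bit. Each of $\beta_1,\beta_2,\beta_3$ is then independent of the sample. Take also independent deals $\alpha,\alpha'$ in $\F_q^N$. The secret is $(\alpha_0,\alpha'_0,\beta_0)$, and each $i\in123$ gets $(\alpha_i,\alpha'_i,\beta_i)$. The other shares are
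\begin{align*}
4&:\ (\alpha_4,\alpha'_4,m,k), & 5&:\ (\alpha_5+c,\alpha'_5,s),\\
7&:\ (\alpha_7,\alpha'_7,m',k'), & 6&:\ (\alpha_6,\alpha'_6+c',s').
\end{align*}
This gives $x$ and $y$, and $g(E)=12L+1$. By Lemma~\ref{l:roots}, the lines through $5$ compute $c$ and the lines through $6$ compute $c'$. So all six lines determine the secret. The secret and $X$, together with $s$ or $s'$, determine everything.

\emph{The coalition $X$.} It knows the deals on $X$, the sets $\mathsf m$ and $\mathsf k$, and $\beta_1$; its shares are functions of these. We have $\beta_0=\beta_1+\beta_4+\varphi(c)$. Given $\mathsf{mk}$, the order of $c$ and $c'$ is uniform and independent in each coordinate. So $\beta_0$ is uniform unless all coordinates of $c+c'$ have trace zero, which has probability at most $2^{-N}$. Hence $u_1\ge2L+1$.

\emph{The coalition $Y$.} Its six components that involve deals are uniform and independent of the sample and of $\beta$. Given its shares, $(\alpha_0,\alpha_0')$ determines $(c,c')$. Hence $u_3\ge H(c,c'|s,s')=2L$. Also $g(Y)\le8L+1$, so $v_3\ge4L$.

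\emph{The six planes.} For each of them, $(\alpha_0,\alpha'_0)$ is uniform given its shares, the sample and $\beta$.
\begin{itemize}
\item The shares of $1346$ are functions of the deals on this plane and of $(m,k,s',\beta_1)$, so $g(1346)\le9L+1$. Given these data, each coordinate of $ms$ is uniform on $q-2$ values. So $\beta_0=\beta_1+\varphi(ms)$ is nearly uniform. The same holds for $1357$, with $(m',k',s,\beta_1)$. It holds for $2345$ and $2367$ by using $\beta_0=\beta_2+\varphi(ms')$.
\item The plane $4567$ has entropy at most $10L$ and is independent of the secret.
\item The plane $1256$ computes $c$ and $c'$, and $\beta_1+\beta_2=\varphi(c+c')$. So its entropy is at most $10L+1$.
\end{itemize}
Averaging gives $u_2\ge2L+\frac56$ and $v_2\ge\frac16(4\cdot3L+(2L+1)+2L)$.

\emph{The value $w$.} The coalitions $3456$ and $3567$ determine everything. In $1356$, the eight components that involve deals are uniform and independent of the rest. The bit $\beta_1+\beta_3=\varphi(ms')$ is nearly uniform given $s,s'$. Thus $g(1356)=10L+2$, and likewise $g(2356)=10L+2$. Hence $w=\frac12(2L-1)$.
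\end{proof}

\begin{proof}[Proof for $\cA$]
Let $\beta$ be a deal in $\F_2$, independent of the sample. A bit is added to a vector by adding it to every coordinate. Let $\alpha,\alpha'$ be deals in $\F_q^N$, chosen independently subject to
\[
\alpha_5=k+\beta_5,\qquad\alpha'_6=k'+\beta_6 .
\]
The secret is $(\alpha_0,\alpha'_0,\beta_0)$. Every participant $i$ gets $(\alpha_i,\alpha'_i)$. In addition each $i\in123$ gets $\beta_i$, and the others get
\[
4:\ (s,c+\beta_4),\qquad7:\ (s',c'+\beta_7),\qquad5:\ m,\qquad6:\ m'.
\]
The shares have entropy $2L+1$ for $1,2,3$, entropy $4L$ for $4,7$, and entropy $3L$ for $5,6$. This gives $x$ and $y$.

Adding $1$ to $c,c',k,k'$ and to $\beta_4,\dots,\beta_7$ preserves the distribution, the shares and the secret. When reconstructing we may therefore normalise $\beta_4=0$. The normalised data (the sample, $\beta$, $\alpha$ and $\alpha'$) have entropy $10L+3$.

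\emph{Triples in $X$.} Together with the secret, such a triple determines $\alpha$ and $\alpha'$, and hence $k+\beta_5$ and $k'+\beta_6$. We claim that it determines all the normalised data. For $124$ and $127$ we obtain $\beta$, and then $(s,c,k,k')$ or $(s',c',k,k')$. For $147$ we obtain $\beta_5$ and then $(s,s',c,k)$. For $247$ we obtain $\beta_6$ and then $(s,s',c,k')$. In each case Lemma~\ref{l:roots} gives the sample, and then all of $\beta$. So each triple, and also $X$, has entropy $8L+2$ given the secret. Thus $D(124)=D(127)=0$, $D(147)=D(247)=2L-1$ and $D(X)=4L$. This gives $w$ and $v_3$.

\emph{The coalition $X$.} Together with $\beta_0$ it determines $\beta$, then $\mathsf{sc}$ and the sample, and then $\alpha$ and $\alpha'$. Hence $u_3\ge2L$.

\emph{The six lines.} Each of them learns $(\alpha_0,\alpha'_0)$, and $123$ also learns $\beta_0$. So $D(347)\ge2L$ and $D(123)\ge2L+1$. For $145$ we have
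\[
\beta_0=\beta_1+(c+\beta_4)+\alpha_5+ms .
\]
This line therefore learns $\beta_0$. Given the secret, its components $\alpha_1$, $\alpha'_1$ and $c+\beta_4$ are functions of the others, so $D(145)\ge3L$. The lines $167$, $246$ and $257$ behave in the same way, by the identities $c'+k'=m'/s'$, $c+k'=m'/s$ and $c'+k=ms'$. Averaging gives $u_2$ and $v_2$.

\emph{The coalition $Y$.} It learns $(\alpha_0,\alpha'_0)$ and knows $\beta_3$, $mm'$ and $k+k'+\beta_5+\beta_6$. To find $\beta_0$ it must choose between two candidates for $k+k'$. For the true candidate, $T^2+(k+k')T+mm'$ has the two distinct roots $ms,ms'$ in every coordinate.

Consider the false candidate in one coordinate, and write $a=ms$ and $e=k+k'$ there. The polynomial $T^2+(e+1)T+a(a+e)$ has two distinct roots in $\F_q$ only if $e\ne1$ and
\[
0=\Tr\frac{a(a+e)}{(e+1)^2}=\Tr\frac{a}{(e+1)^2}.
\]
Given $e$, the element $a$ is uniform outside $\{0,e\}$, and both excluded values satisfy this equation. So the probability is at most $1/2$. The false candidate survives in all coordinates with probability at most $2^{-N}$. Hence $u_1\ge2L+1$.

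\emph{The six planes.} For $U=4567$ and $U=1256$, we may add arbitrary constants to $\alpha,\alpha',\beta$ on the complementary plane. This preserves the distribution and the shares of $U$, so $g(0:U)=0$.

The shares of $1346$ are functions of $\alpha,\alpha',\beta$ on this plane and of $(s,m',k')$. Given these data, $(\alpha_0',\beta_0)$ is uniform. Given this pair too, $\alpha_0=\alpha_1+\alpha_4+k+\beta_5$ has entropy $H(k|s,m',k')=L$ by Lemma~\ref{l:roots}. The plane $2367$ is treated in the same way, with $s'$ in place of $s$. For $2345$ and $1357$ we exchange the roles of $\alpha$ and $\alpha'$, and use $H(k'|s,m,k)=H(k'|s',m,k)=L$. Hence $\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\cA$ and $\cA^*$]
Let $h=g+R_1+R_2+\frac13R_3$, where for $\cA$ we use the duals of the $R_i$. Take $r=\frac13L-\frac16+o(1)$ with $r\ge w/3$. Up to $o(1)$,
\begin{gather*}
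y\le\tfrac83L+3,\qquad x-r=\tfrac83L+3,\\
u_1,\ u_3,\ v_2-2r\ge2L+\tfrac73,\qquad u_2\ge2L+\tfrac83,\qquad v_3-4r\ge\tfrac83L+3 .
\end{gather*}
Lemma~\ref{l:hash} gives
\[
\sigma\le\frac{8L+9+o(1)}{6L+7-o(1)}.
\]
Since $3(8L+9)=4(6L+7)-1$, this is less than $4/3$ for large $N$.
\end{proof}

\section{Conclusion}

The linear optimum is now known for six of the seven ports, and for each of the six a perfect non-linear scheme does better. The linear programs of \cite{FKMP,Gur} that bound $\sigma$ therefore stay below $4/3$ on these structures, however many copy steps are added. On $\cF,\cF^*,\cQ,\cQ^*$ they stay below $1.3145$.

We have not determined $\sigma$ for any of the ports, and we do not know whether $\sigma(\hF)<\lambda(\hF)$. Both $\cF$ and $\hF$ are ports of $F_8$, so Theorem~\ref{thm:linear} shows that the linear optimum of this matroid depends on the choice of the dealer. The exact value of $\lambda(\hF)$ is a natural next target.

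\appendix
\section{Appendix: From A Gap To A Perfect Scheme}

We prove the first statement of Proposition~\ref{p:convert}. By continuity we may assume that $h$ is the entropy vector of a distribution with rational probabilities. Fix $a<b$ with
\[
h(0:U)<a<b<h(0:Q)
\]
for all forbidden $U$ and accepted $Q$. It suffices to approach the ratio $\max_{i\in P}h(i)/(b-a)$. Fix also an integer $K\ge n^2$ and a number $\eta>0$ that is small enough in terms of $n$ and $K$. For a signed measure $\mu$ on tuples of shares, $\mu_W$ denotes its marginal on $W$.

\paragraph{Step 1: approximate privacy and short lists.}
This step is the usual wiretap coding \cite{CK}. Let $N$ be a large multiple of the denominators. For $A\subseteq E$, let $\Omega_A$ be the set of sequences of length $N$ whose empirical distribution is that of $(S_i)_{i\in A}$. Then $\log|\Omega_A|=Nh(A)+o(N)$. Choose a uniform element of $\Omega_E$. Let $R$ be the law of its part indexed by $P$, and let $R^{[z]}$ be this law given that the part indexed by $0$ is $z$.

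Fix $A\subseteq P$ and $\xi\in\Omega_A$. For uniform $z\in\Omega_0$, the ratio $R^{[z]}_A(\xi)/R_A(\xi)$ has mean $1$. It takes only the values $0$ and
\[
|\Omega_0|\,|\Omega_A|/|\Omega_{\{0\}\cup A}|=2^{Nh(0:A)+o(N)} .
\]
For each of $M=\lceil2^{N(b-a)}\rceil$ \emph{messages}, draw $\lceil2^{Na}\rceil$ independent uniform values $z$, and associate with the message the average $G$ of their laws $R^{[z]}$. For large $N$, some choice has both of the following properties.
\begin{enumerate}
\item For every message and every forbidden $U$, we have $|R_U-G_U|\le\eta\,G_U$ pointwise.
\item For every accepted $Q$, each $\xi\in\Omega_Q$ has $G_Q(\xi)>0$ for at most $N$ messages.
\end{enumerate}
Indeed, by the Chernoff bound each instance of the first property fails with doubly exponentially small probability. In the second, the expected number of compatible values $z$ is at most $1$, so each instance fails with probability at most $1/N!$. There are only $2^{O(N)}$ instances.

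\paragraph{Step 2: exact privacy.}
The secret is a uniform sequence of $K$ messages, and each share has $K$ blocks. Fix a value of the secret, with laws $G^1,\dots,G^K$, and put $\mathbf G=G^1\otimes\dots\otimes G^K$. We add an erasure symbol to the alphabet of each block. Let $\mathcal E_i$ be the operator on measures that erases the entries of participant $i$ in a uniformly chosen set of at most $n$ blocks. These operators commute. Put $\mathcal E_A=\prod_{i\in A}\mathcal E_i$. Below, $C$ and $C'$ depend only on $n$ and $K$.

\emph{Claim.} For each forbidden $T$ there is a signed measure $\nu^T$ with $|\nu^T|\le C\eta\,\mathcal E_{P\setminus T}\mathbf G$ that has the same marginal as $R^{\otimes K}-\mathbf G$ on every forbidden $W\supseteq T$.

To prove this, first work in one block $j$. Let $\pi_V$ erase the entries outside $V$, and put
\[
F^{j,T}(\xi)=G^j(\xi)\,\frac{R_T(\xi_T)}{G^j_T(\xi_T)} .
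\]
Then $F^{j,T}$ has marginal $R_T$ on $T$, and $|F^{j,T}-G^j|\le\eta G^j$. For forbidden $T'\supsetneq T$ let
\[
\Delta^{j,T,T'}=\sum_{T\subseteq V\subseteq T'}(-1)^{|T'\setminus V|}\,\pi_V(R-F^{j,T}).
\]
The term indexed by $V$ is at most $2\eta\,\pi_VG^j$ in absolute value. Let $W\supseteq T$ be forbidden. If $T'\not\subseteq W$, the marginal of $\Delta^{j,T,T'}$ on $W$ is zero, because its terms cancel in pairs. By M\"obius inversion, and since $\pi_T(R-F^{j,T})=0$,
\[
\sum_{T\subsetneq T'\subseteq W}\Delta^{j,T,T'}=\pi_W(R-F^{j,T}).
\]
Now define signed measures on the blocks $j,\dots,K$ by $\Sigma^{K+1,T}=1$ and
\[
\Sigma^{j,T}=F^{j,T}\otimes\Sigma^{j+1,T}+\sum_{T'\supsetneq T\text{ forbidden}}\Delta^{j,T,T'}\otimes\Sigma^{j+1,T'} .
\]
By downward induction on $j$, the marginal of $\Sigma^{j,T}$ on each forbidden $W\supseteq T$ is $R_W^{\otimes(K-j+1)}$. Put $\nu^T=\Sigma^{1,T}-\mathbf G$ and expand the recursion. One term is $\bigotimes_jF^{j,T}$, which differs from $\mathbf G$ by at most $((1+\eta)^K-1)\mathbf G$. Every other term has between $1$ and $n$ factors $\Delta$, since each such factor enlarges the current set. None of them erases a member of $T$. This proves the claim.

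We now sample the shares from
\[
\mathbf H=\mathcal E_P\mathbf G+\sum_{T\text{ forbidden}}\ \prod_{i\in T}(\mathcal E_i-1)\,\nu^T .
\]
The sum is at most $C'\eta\,\mathcal E_P\mathbf G$ in absolute value. So for small $\eta$ the measure $\mathbf H$ is non-negative, and its support lies in that of $\mathcal E_P\mathbf G$.

Let $W$ be forbidden. If $T\not\subseteq W$, the operator $\prod_{i\in T}(\mathcal E_i-1)$ makes the marginal on $W$ of any measure zero. Also $\mathcal E_P=\sum_{T\subseteq P}\prod_{i\in T}(\mathcal E_i-1)$. The claim therefore gives
\[
\mathbf H_W=(\mathcal E_PR^{\otimes K})_W .
\]
The right side does not depend on the secret. The case $W=\varnothing$ shows that $\mathbf H$ has total mass $1$.

\paragraph{Step 3: exact reconstruction.}
At most $n^2$ blocks contain an erasure. By Step~1, the shares of an accepted coalition $Q$ are therefore compatible with at most $B=M^{n^2}N^K$ secrets. For each $Q$, the dealer takes the position of the true secret in this list and splits it additively modulo $B$ among the members of $Q$, with new randomness. Every accepted coalition now reconstructs the secret without error. A forbidden coalition misses a member of every $Q$, so its new data are uniform and independent of the secret and of its other data.

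The scheme is perfect, and its information ratio is at most
\[
\max_{i\in P}\frac{K\log(|\Omega_i|+1)+2^n(n^2\log M+K\log N)}{K\log M}.
\]
As $N\to\infty$ this tends to $\max_{i\in P}h(i)/(b-a)+2^nn^2/K$. Letting $K\to\infty$ completes the proof.\qed

\end{document}
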